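# A CUBE-ROOT RULE FOR ERROR-DEPENDENT SMOOTHING WITH SKEWED, HEAVY-TAILED ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Cheng and Hall (2002) lowered the variance of the local linear estimator by tying each bandwidth to a residual. Their theorem for the feasible estimator requires a finite error variance, holds for single regression functions, and generally involves an extra bias when the errors are skewed. We combine an estimated score with bandwidths proportional to the cube root of the size of the response. At bandwidths of order $n^{-1/5}$ the resulting estimator has the local linear bias, with the error variance replaced by the inverse Fisher information, uniformly over functions with bounded second-order Taylor expansions. The errors may be skewed and need only a moment of order $5/3$. They may depend on the covariate, provided their conditional law has smoothness greater than two relative to an envelope with that moment. Even for independent errors, the exponent $5/3$ cannot be lowered, nor can the variance in a uniform expansion with this bias. More generally, we find the pointwise minimax rate for every dimension, every smoothness of the regression function, every smoothness of the error law and every envelope moment of order in $(1,2]$. Error-dependent bandwidths attain it. If the class of regression functions is known, one estimator attains it up to a logarithmic factor without knowledge of the error class.

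*Key words and phrases:* Adaptive estimation, bandwidth, Fisher information, infinite variance, local linear regression, minimax rate, variance reduction.

## 1. Introduction

Several methods reduce the variance of a regression smoother while preserving its bias. One can combine estimates made at neighbouring points (Cheng, Peng and Wu (2007)), imitate local likelihood with an estimated score (Linton and Xiao (2007)), or average local quantile fits (Kai, Li and Zou (2010)). Cheng and Hall (2002) gave each observation its own bandwidth, proportional to the two-thirds power of its absolute residual. Their Theorem 2.2 shows that this type of rule multiplies the asymptotic variance by a constant, which can be made less than one. It assumes a finite error variance and a twice continuously differentiable design density. For skewed errors a further bias generally appears, and, as they stress, the gain is not uniform over the class of functions studied by Fan (1993).

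The strongest later result that we know of is due to Young, Shah and Samworth (2026). Their outrigger estimator attains the inverse Fisher information variance, in a local worst-case sense, without symmetry and without independence of errors and covariates. It requires a finite second moment, smoothness of the data-generating law, and a consistent estimator of the conditional score.

Much changes when the variance is infinite. Quantile methods estimate the conditional mean only under a restriction such as symmetry. Local least squares can have non-Normal limits (Hall, Peng and Yao (2002)), and Peng and Yao (2017) restore Normality by modelling the tails parametrically. Recent theory for robust mean regression either keeps a second moment (Fan, Gu and Zhou (2022), Li and Neykov (2026)) or does not exploit smoothness of the error law in the covariate (Baraud and Maillard (2025)). With only a $p$th moment, $1<p<2$, a window of width $h$ gives a stochastic error of size $(nh)^{-(1-1/p)}$. Balancing this against a bias of size $h^2$ gives a rate slower than $n^{-2/5}$.

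We show that error-dependent smoothing can reduce this loss and often remove it. If the error law varies smoothly with the covariate, the part of the mean carried by large errors is small, and so are its derivatives. That part can therefore be estimated over a wide window. For local linear smoothing the appropriate power is $1/3$. With it we obtain the expansion of Cheng and Hall, with the usual bias and the inverse Fisher information variance, for skewed errors having only $5/3$ moments (Theorem 2.1 and its corollary). The expansion is uniform in the regression function. The design density need only be bounded above and below nearby, and continuous at the point of interest. The errors may be independent of the covariate, in which case they need not have a density, or their conditional law may have smoothness greater than two. Both the variance in this uniform expansion and the moment are optimal (Theorem 2.2).

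For heavier tails or rougher error laws we determine the minimax rate, which has three regimes (Theorem 2.3). Whenever $p<2$ and the error law has positive smoothness, it is faster by a power of $n$ than the rate based on moments alone. Thus the benefit of error-dependent smoothing can be a power of $n$ rather than a constant factor. Theorem 2.4 gives a rule that needs neither the moment order nor the smoothness of the error law, at a logarithmic cost.

Several ingredients are borrowed. Residual-dependent bandwidths are due to Cheng and Hall. The contrast between a score statistic in a narrow window and one in a wider window is the idea behind the outrigger. We estimate the score by the criterion of Cox (1985), and our selection rule follows Goldenshluger and Lepski (2011). What we add is the grading of the wider windows by the size of the response, and the sharp results that follow from it. Our smoothness condition is formulated differently from that of Young, Shah and Samworth, and we do not claim that theirs implies it.

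## 2. Methodology and Main Results

### 2.1. Model and estimator

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\in\mathbb R^d$ and
$$Y=g(X)+\epsilon,\qquad E(\epsilon\mid X)=0. \tag{2.1}$$
We estimate $g$ at one point, using data from a given ball about it. After a shift and a change of scale, the point is $0$ and the ball is the unit ball $\mathbb B$.

For $s\ge0$, let $\mathcal T(s,C)$ consist of the measurable functions $F$ on $\mathbb B$ such that $|F(u)-P(u)|\le C|u|^s$ for some polynomial $P$ of degree less than $s$ with coefficients bounded by $C$. For $s=0$ this means $|F|\le C$. For $d=1$, $\mathcal T(2,L)$ is Fan's class of regression functions, with the value and slope at $0$ also bounded. Fix $\beta>0$, $s\ge0$ and $1<p\le2$, and assume the following.

(A$_1$) On $\mathbb B$, $X$ has a density $f$ that is bounded away from zero and infinity.

(A$_2$) $g\in\mathcal T(\beta,L)$.

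(A$_3$) For $u\in\mathbb B$, the law of $\epsilon$ given $X=u$ is $Q_u(dy)=q(y\mid u)\,\nu(dy)$. Here $q(y\mid\cdot)\in\mathcal T(s,1)$ for each $y$, and the envelope measure $\nu$ satisfies $\int(1+|y|)^p\,\nu(dy)\le M$.

If $\epsilon$ is independent of $X$, as in the theorem of Cheng and Hall, take $q\equiv1$. Then (A$_3$) holds for every $s$ and is just a moment condition.

We start from a linear smoother with bandwidth $h$. Its weights $w_i$ depend only on the design and, with probability $1-O(n^{-4})$, satisfy
$$|w_i|\le C(nh^d)^{-1}\,1(|X_i|\le Ch)\quad\text{for all } i. \tag{2.2}$$
Put $k=\lfloor\beta\rfloor$, let $z(u)$ be the vector of monomials of degree at most $k$, and define
$$S(b)=\sum_i1(|X_i|\le b)\,z(X_i/b)z(X_i/b)^T,$$
$$w_i^0(b)=1(|X_i|\le b)\,z(0)^TS(b)^{-1}z(X_i/b),$$
$$v_i(b)=1(|X_i|\le b)\Big\{\sum_l w_l\,z(X_l/b)\Big\}^TS(b)^{-1}z(X_i/b).$$
The $w_i^0(b)$ are ordinary local polynomial weights. The $v_i(b)$ fit a polynomial over the window of radius $b$ and then apply the original smoother to the fit.

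Next we grade the responses by size. Fix a smooth even function $\omega$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Given $t_0\ge1$, $b_0\ge h$ and $\alpha\ge0$, put
$$t_j=2^jt_0,\qquad b_j=b_0\,(t_j/t_0)^{1/(\alpha+d)},$$
and let $J$ be the largest $j$ with $b_j\le1$. Set $\phi_0(y)=y\,\omega(y/t_0)$ and $\phi_j(y)=y\{\omega(y/t_j)-\omega(y/t_{j-1})\}$ for $j\ge1$. For a bounded function $\chi$, our estimator of $g(0)$ is
$$\hat g=\sum_{i=1}^n\Big[w_i\,\chi(Y_i)+v_i(b_0)\{\phi_0(Y_i)-\chi(Y_i)\}+\sum_{j=1}^Jv_i(b_j)\,\phi_j(Y_i)\Big]. \tag{2.3}$$
We truncate $\hat g$ to $[-n,n]$ and set it to $0$ if it is undefined. A response of size about $t_j$ is smoothed with bandwidth $b_j$. Since $g$ is bounded, $|Y_i|$ differs from $|\epsilon_i|$ by a bounded amount, and no pilot estimator is needed.

One choice of $\chi$ is $\phi_0$. Another is an estimated score. Let $\ell=\lceil\log n\rceil$, and let $e(y)$ have components $\cos(jy/\ell)$ and $\sin(jy/\ell)$, $1\le j\le\ell^2$. From the observations with $|X_i|\le h$, compute the average $\hat\zeta$ of $e'(Y_i)$, and let $\hat\Gamma$ be the empirical covariance matrix of $e(Y_i)$ plus the identity. Define
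$$\hat\chi(y)=\hat a^Te(y),\qquad \hat a=\hat\Gamma^{-1}\hat\zeta\big/\big(\hat\zeta^T\hat\Gamma^{-1}\hat\zeta\big). \tag{2.4}$$

### 2.2. Overview of theory

This subsection is heuristic. Take $d=1$ and $\beta=s=2$, and give an error of size $y$ the bandwidth $hH(y)$. Under (A$_3$), the bias and variance are at most of orders
$$h^2\int|y|H(y)^2\,\nu(dy)\qquad\text{and}\qquad(nh)^{-1}\int y^2H(y)^{-1}\,\nu(dy).$$
By Hölder's inequality,
$$\int|y|^{5/3}d\nu\le\Big(\int|y|H^2d\nu\Big)^{1/3}\Big(\int y^2H^{-1}d\nu\Big)^{2/3},$$
with equality when $H(y)\propto|y|^{1/3}$. This explains both the cube root and the exponent $5/3$. The two-thirds power arises when the bias is measured by $EH(\epsilon)^2$ instead. In the bound above, that power would require a moment of order $7/3$.

The function $\chi$ deals with errors of ordinary size. If $E\{\chi'(Y)\mid X=0\}=1$, then the conditional mean of $Y-\chi(Y)$ is, to first order, insensitive to local changes in $g$. It can be estimated over a wider window at negligible cost. Only the noise in $\chi(Y)$ remains, and this is least when $\chi$ is a multiple of the score.

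### 2.3. Theory at the usual rate

Let $\epsilon^0$ have law $Q_0$, and define
$$\mathcal I=\sup_{\psi\in C_c^\infty}\{2E\psi'(\epsilon^0)-E\psi(\epsilon^0)^2\}\in(0,\infty].$$
This is finite exactly when $Q_0$ has an absolutely continuous density $q_0$ with $\int q_0'^2/q_0<\infty$, and then it equals that integral (Huber (1981), Section 4.4). We read $1/\infty$ as $0$. Always $1/\mathcal I\le\sigma^2=\operatorname{var}\epsilon^0$. Put
$$p_*=(2\beta+d)/(\beta+d).$$

**Theorem 2.1.** *Fix a design density and an error law satisfying* (A$_1$) *and* (A$_3$), *with $s>\beta$ and $p\ge p_*$. Let $h\asymp n^{-1/(2\beta+d)}$ and assume* (2.2). *In* (2.3) *take $\chi=\hat\chi$, $\alpha=\beta$, $t_0=\log n$ and $b_0=h\,t_0^{1/(\beta+d)}$. Then there are events $\mathcal E=\mathcal E_n$, determined by the design and of probability $1-O(n^{-4})$, on which*
$$\hat g=\sum_iw_i\,g(X_i)+\sum_iw_i\,\xi_i+R_n,\qquad E(R_n^21_{\mathcal E})=o(h^{2\beta}). \tag{2.5}$$
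*Given the design, the $\xi_i$ are independent, have mean zero and are bounded by $C\log n$. Their variances converge to $1/\mathcal I$, uniformly over $i$ with $w_i\ne0$. All these statements hold uniformly in $g\in\mathcal T(\beta,L)$.*

The estimator does not use $p$, $s$, $M$ or the error law. For $d=1$ and $\beta=2$, its bandwidths are $b_j=h\,t_j^{1/3}$.

**Corollary.** *Assume the conditions of Theorem* 2.1 *with $d=1$ and $\beta=2$, so that $p\ge5/3$, $s>2$ and $h\asymp n^{-1/5}$. Let $f$ be continuous at $0$. Let $w_i$ be the local linear weights for a bounded, compactly supported, symmetric kernel $K$ with $\int K=1$ and $\kappa_2=\int u^2K\ne0$. Put $\kappa=\int K^2$.*

(a) *If $g\in\mathcal T(2,L)$ and $g''(0)$ exists, then*
$$\hat g=g(0)+\tfrac12h^2\kappa_2\,g''(0)+\Big\{\frac{\kappa}{nhf(0)\,\mathcal I}\Big\}^{1/2}N_n+o_p(h^2), \tag{2.6}$$
*where $N_n$ converges in distribution to $N(0,1)$.*

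(b) *If $K\ge0$, then*
$$\sup_{g\in\mathcal T(2,L)}E\{\hat g-g(0)\}^2=L^2\kappa_2^2h^4+\frac{\kappa}{nhf(0)\,\mathcal I}+o(n^{-4/5}).$$

(c) *For every $\rho>0$, $K$ can be replaced by a signed kernel for which* (2.6) *has the same bias term, and a number at most $\rho^2\kappa$ in place of $\kappa$.*

Formula (2.6) is the expansion that Cheng and Hall obtain for symmetric errors, with their $\rho^2\sigma^2$ replaced by $1/\mathcal I$. Here skewness adds no bias, the variance may be infinite, and $f$ need not be differentiable.

With the same kernel, their constant is sometimes smaller than ours, for instance under Normal errors. Part (c) shows that, for single functions, our estimator can go below their constant for every error law. The device in (c) is classical, and is paid for in worst-case bias; see Brown, Low and Zhao (1997) on gains at fixed functions. The substance of the theorem is the uniform statement (2.5).

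### 2.4. Limits to further improvement

**Theorem 2.2.** *Assume* (A$_1$), *and let the errors be independent of $X$.*

(a) *In the setting of the Corollary, suppose $\mathcal I<\infty$. If any estimator, even one that uses the error law, satisfies the conclusion of Theorem* 2.1 *with a constant $V$ in place of $1/\mathcal I$, then $V\ge1/\mathcal I$.*

(b) *Let $\beta$ and $d$ be arbitrary, and $1<p<p_*$. For every sequence of estimators $\tilde g$, there are a constant function $g\in\mathcal T(\beta,L)$ and a fixed error law with $E|\epsilon|^p<\infty$ such that $n^{\beta/(2\beta+d)}\{\tilde g-g(0)\}$ is not bounded in probability.*

### 2.5. Heavier tails and rougher error laws

Put $\gamma=1-1/p$, and define
$$s_*=\min\Big\{s,\ \beta,\ \frac{d\gamma}{1-2\gamma}\Big\},\qquad r=\frac{\beta\gamma}{\beta+d\gamma-s_*(1-2\gamma)}, \tag{2.7}$$
where the last entry of the minimum is infinite if $p=2$. Let $\mathcal P$ be the class of models satisfying (2.1), (A$_2$) and (A$_3$), with $g$, $q$ and $\nu$ all free to vary.

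**Theorem 2.3.** *Assume* (A$_1$), *and let $\beta>0$, $s\ge0$ and $1<p\le2$.*

(a) *In* (2.3) *take $b_0=h=n^{-r/\beta}$, $w_i=w_i^0(h)$, $\alpha=s_*$, $t_0=h^{-(\beta-s_*)/(p-1)}$ and $\chi=\phi_0$. Then*
$$\sup_{\mathcal P}E\{\hat g-g(0)\}^2=O(n^{-2r}).$$

(b) *If $M$ is sufficiently large, there is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde g}\,\sup_{\mathcal P}\,P\{|\tilde g-g(0)|\ge cn^{-r}\}\ge1/4.$$

The three regimes correspond to the three entries of the minimum.

- If $s_*=\beta$, then $r=\beta/(2\beta+d)$, as for Normal errors.
- If $s_*=d\gamma/(1-2\gamma)$, then $r=\gamma$. Estimating $g(0)$ is then no harder, in rate, than estimating a single mean from all $n$ observations.
- If $s_*=s$, the rate depends jointly on the tails and on both degrees of smoothness.

No logarithmic factor appears on the boundaries. For $p<2$, the usual rate is attainable if and only if $s\ge\beta$ and $p\ge p_*$. At $s=\beta$ we obtain this rate but make no claim about the constant.

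For $s=0$, (2.7) gives the familiar exponent $\beta\gamma/(\beta+d\gamma)$, for which we claim no novelty. For $p<2$ and any $s>0$, $r$ is strictly larger. The next result shows that transforming the responses and using one bandwidth does not give this improvement.

**Proposition.** *Let $d=1$ and $\beta=2$, with $f$ and $K$ as in the Corollary. Let $w_i$ be local linear weights with a deterministic bandwidth $b\to0$, where $nb\to\infty$, and let $\phi=\phi_n$ be any deterministic function. If $M$ is sufficiently large, the maximal root mean squared error of $\sum_iw_i\phi(Y_i)$ over $\mathcal P$ is at least of order $n^{-2\gamma/(2+\gamma)}$, whatever the value of $s$.*

### 2.6. Empirical choice of the rule

The estimator in Theorem 2.3 uses $p$ and $s$. To avoid this, we let the data decide which responses may enter at each scale. Put $\Delta_{i0}=w_i^0(1)$, and $\Delta_{il}=w_i^0(2^{-l})-w_i^0(2^{1-l})$ for those $l\ge1$ with $2^{-l}\ge n^{-1/(2\beta+d)}$. Let $\tau=5\log n$. For $t$ and $t'$ ranging over the powers of $2$ in $[1,n]$, define
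$$\hat D_l(t)=\sum_i\Delta_{il}\,Y_i\,\omega(Y_i/t),$$
$$\hat\sigma_l(t)=2\Big\{\tau\sum_i\Delta_{il}^2\min(Y_i^2,4t^2)\Big\}^{1/2}+8\tau t\max_i|\Delta_{il}|,$$
$$\hat A_l(t)=\max_{t'\ge t}\big\{|\hat D_l(t)-\hat D_l(t')|-2\hat\sigma_l(t')\big\}_+.$$
Let $\hat t_l$ minimise $\hat A_l+2\hat\sigma_l$. For $l\ge1$, truncate $\hat D_l(\hat t_l)$ to $[-B_l,B_l]$, where $B_l=L\sum_i|\Delta_{il}||X_i|^\beta$. Add the results over $l\ge0$, and truncate the sum to $[-L,L]$. Call this $\check g$, and set $\check g=0$ if it is undefined.

**Theorem 2.4.** *Assume* (A$_1$). *The estimator $\check g$ uses $\beta$ and $L$, but not $p$, $s$ or $M$. For every $1<p\le2$, $s\ge0$ and $M$,*
$$\sup_{\mathcal P}\big[E\{\check g-g(0)\}^2\big]^{1/2}=O\{(\log n)^{1+r}n^{-r}\}.$$

We do not know whether a logarithmic factor is necessary.

### 2.7. Heteroscedastic errors

Suppose $\epsilon=\sigma(X)\epsilon'$, with $\epsilon'$ centred and independent of $X$. Let $\sigma$ be bounded away from zero and have $m\ge s$ bounded derivatives. Suppose the density $q_1$ of $\epsilon'$ satisfies $|y|^l|q_1^{(l)}(y)|\le C(1+|y|)^{-1-\lambda}$ for $0\le l\le m$, where $\lambda>p$. By the chain rule, (A$_3$) holds with $\nu(dy)=C'(1+|y|)^{-1-\lambda}dy$.

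Condition (A$_3$) also holds for finite mixtures of centred laws with finite $p$th moments, if the mixing proportions have $m\ge s$ bounded derivatives. Skewness and tail weight may therefore change with $X$. In such models one cannot simply smooth robustly and then correct the level by a global average, as one could for independent errors.

Cheng and Hall also discuss scale functions that are merely continuous. Theorem 2.1 does not cover these.

## 3. Numerical Properties

The figures below are values of limiting formulae. We have not run simulations, and the logarithmic tuning in Theorem 2.1 may make convergence slow.

Table 3.1. Minimax exponent $r$ for $d=1$ and $\beta=2$. The column $s=0$ is also the bound in the Proposition.

| $p$ | $s=0$ | $s=1$ | $s\ge2$ |
|---|---|---|---|
| $2$ | $2/5$ | $2/5$ | $2/5$ |
| $9/5$ | $4/11$ | $8/21$ | $2/5$ |
| $5/3$ | $1/3$ | $4/11$ | $2/5$ |
| $3/2$ | $2/7$ | $1/3$ | $1/3$ |
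| $4/3$ | $2/9$ | $1/4$ | $1/4$ |

When $\sigma^2<\infty$, Theorem 2.1 multiplies the local linear variance by $1/(\sigma^2\mathcal I)$. For Normal, $t_5$, double exponential and uniform errors, this equals $1$, $0.8$, $0.5$ and $0$. Cheng and Hall report $0.757$, $0.676$, $0.650$ and $0.842$ for single functions. By Theorem 2.2(a), their first two values cannot hold in a uniform expansion of the form (2.5). By part (c) of the Corollary, our estimator can go below all four for single functions.

## Appendix

### A.1. Preliminary bounds

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$, $g$, $q$ or $\nu$, given the parameters in (A$_1$)–(A$_3$). Write $E_X$ and $\operatorname{var}_X$ for moments given the design.

Each of our estimators uses $O(\log n)$ radii $b\le1$, including the radius $Ch$ in (2.2). All satisfy $nb^d\ge n^\delta$ for some $\delta>0$. Apply Bernstein's inequality to the entries of $S(b)$. With probability $1-O(n^{-4})$, for all these radii, the ball of radius $b$ contains at most $Cnb^d$ design points and the least eigenvalue of $S(b)$ is at least $nb^d/C$.

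Let $\mathcal E$ be the event that these bounds and (2.2) hold. On $\mathcal E$ we have $\sum|w_i|\le C$ and $|w_i^0(b)|\le C/(nb^d)$. For $b\ge h$, also
$$\sum_i|v_i(b)|\le C,\qquad\sum_iv_i(b)^2\le C/(nb^d). \tag{A.1}$$
Our estimators are bounded by $n$, so the complement of $\mathcal E$ contributes $O(n^{-2})$ to mean squared error. We work on $\mathcal E$ from now on.

Call $\Lambda F=\sum_i\lambda_iF(X_i)$ a *contrast at scale $b$* if $\sum|\lambda_i|\le C$, $\lambda_i=0$ for $|X_i|>\min(Cb,1)$, and $\Lambda$ annihilates polynomials of degree at most $k$. By construction, $\lambda_i=v_i(b_j)-w_i$ defines a contrast $\Lambda_j$ at scale $b_j$. For $l\ge1$, $\lambda_i=\Delta_{il}$ defines one at scale $2^{-l}$.

Let $P$ be the polynomial associated with $g$ by (A$_2$), and let $A$ bound $|g|$ and $|P|$ on $\mathbb B$. Put $Y^0=g(0)+\epsilon^0$. For smooth $\phi$, define
$$m_\phi(u)=E\{\phi(Y)\mid X=u\},\qquad D_\phi(y)=\max_{0\le l\le k+2}\ \sup_{|x|\le A}|\phi^{(l)}(y+x)|,\qquad\|\phi\|=\int D_\phi\,d\nu.$$

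**Lemma A.1.** *Let $\Lambda$ be a contrast at scale $b$.*

(a) *If $0\le\alpha\le\min(s,\beta)$, then $|\Lambda m_\phi|\le C\|\phi\|b^\alpha$.*

(b) *If $s>\beta$, put $s'=\min\{s,\,k+1,\,\beta+\min(\beta,1)\}>\beta$. Then*
$$|\Lambda m_\phi|\le C|E\phi'(Y^0)|\,b^\beta+C\|\phi\|\,b^{s'}.$$

*Proof.* If $\alpha\le k+1$ and $F\in\mathcal T(\alpha,1)$, then $|\Lambda F|\le Cb^\alpha$. Up to constants, the classes $\mathcal T(\alpha,\cdot)$ decrease in $\alpha$ and are closed under products.

For fixed $y$, the derivatives of $u\mapsto\phi\{P(u)+y\}$ up to order $k+1$ are bounded by $CD_\phi(y)$. Hence
$$F_y(u)=\phi\{P(u)+y\}\,q(y\mid u)$$
belongs to $\mathcal T\{\alpha,CD_\phi(y)\}$ for every $\alpha\le\min(s,k+1)$. Replacing $P$ by $g$ changes $F_y(u)$ by at most $CD_\phi(y)|u|^\beta$. Apply $\Lambda$ and integrate against $\nu$ to obtain (a).

For (b), put $\beta_1=\min(\beta,1)$. Each of $|g(u)-g(0)|$, $|P(u)-g(0)|$ and $|q(y\mid u)-q(y\mid0)|$ is at most $C|u|^{\beta_1}$. By the mean value theorem,
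$$\phi\{g(u)+y\}q(y\mid u)=F_y(u)+\{g(u)-P(u)\}\,\phi'\{g(0)+y\}\,q(y\mid0)+O\{D_\phi(y)|u|^{\beta+\beta_1}\}.$$
Apply $\Lambda$ and integrate. The middle term gives $E\phi'(Y^0)\,\Lambda(g-P)$, and $|\Lambda(g-P)|\le Cb^\beta$. The other two terms give $O(\|\phi\|b^{s'})$. ∎

The next lemma controls the contribution of large responses. Define
$$U=\sum_{j=1}^J\sum_iv_i(b_j)\phi_j(Y_i)-\sum_iw_i\{g(X_i)-m_{\phi_0}(X_i)\},\qquad M_0=\int_{|y|\ge t_0-A}(1+|y|)^p\,\nu(dy).$$

**Lemma A.2.** *If $\alpha\le\min(s,\beta)$ and $p\ge(2\alpha+d)/(\alpha+d)$, then*
$$|E_XU|\le CM_0\,t_0^{1-p}b_0^\alpha,\qquad\operatorname{var}_XU\le CM_0\,t_0^{2-p}/(nb_0^d).$$

*Proof.* Put $\phi_\infty(y)=y\{1-\omega(y/t_J)\}$. Then $\phi_0+\dots+\phi_J+\phi_\infty$ is the identity function, so
$$E_XU=\sum_{j=1}^J\Lambda_jm_{\phi_j}-\sum_iw_i\,m_{\phi_\infty}(X_i).$$
For $j\ge1$, $\phi_j$ vanishes unless $t_{j-1}<|y|<t_{j+1}$, and it and its derivatives are $O(t_j)$. With $\nu_j=\nu\{|y|\ge t_{j-1}-A\}$, we therefore have $\|\phi_j\|\le Ct_j\nu_j$ and $E\{\phi_j(Y)^2\mid X=u\}\le Ct_j^2\nu_j$. Summing a geometric series under the integral sign gives
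$$\sum_{j\ge1}t_j^p\nu_j\le CM_0. \tag{A.2}$$
The hypothesis on $p$ says that
$$1+\frac{\alpha}{\alpha+d}=2-\frac{d}{\alpha+d}\le p.$$
Consequently
$$t_jb_j^\alpha\le t_0^{1-p}b_0^\alpha\,t_j^p,\qquad t_j^2b_j^{-d}\le t_0^{2-p}b_0^{-d}\,t_j^p. \tag{A.3}$$
Lemma A.1(a), (A.2) and (A.3) bound $\sum_j|\Lambda_jm_{\phi_j}|$ as required.

Since $b_{J+1}>1$, we have $t_J>t_0b_0^{-(\alpha+d)}/2$. Also $(\alpha+d)(p-1)\ge\alpha$. Hence
$$|m_{\phi_\infty}|\le C\int_{|y|\ge t_J-A}(1+|y|)\,d\nu\le CM_0t_J^{1-p}\le CM_0t_0^{1-p}b_0^\alpha.$$

Finally, at most two of the $\phi_j(y)$, $j\ge1$, are nonzero at any $y$. By (A.1), $\operatorname{var}_XU\le C\sum_jt_j^2\nu_j/(nb_j^d)$. Apply (A.3) and (A.2) again. ∎

Now consider the population version of (2.4). Let $\zeta=Ee'(Y^0)$, and let $\Gamma$ be the covariance matrix of $e(Y^0)$ plus the identity. Put
$$\mathcal I_n=\zeta^T\Gamma^{-1}\zeta,\qquad a=\Gamma^{-1}\zeta/\mathcal I_n,\qquad\chi_n=a^Te.$$

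**Lemma A.3.** *Under the conditions of Theorem* 2.1, *the following hold uniformly in $g$:*

(a) *$E\chi_n'(Y^0)=1$, $|a|\le C$ and $\operatorname{var}\chi_n(Y^0)\to1/\mathcal I$;*

(b) *for some $\eta>0$, $|\hat a-a|\le n^{-\eta}$ with conditional probability $1-O(n^{-4})$.*

*In this lemma $C$ may depend on $Q_0$.*

*Proof.* A shift of $y$ multiplies $e(y)$ by an orthogonal matrix. Thus $\mathcal I_n$ does not depend on $g$, and
$$\mathcal I_n=\max_x\big[2E\{x^Te'(\epsilon^0)\}-\operatorname{var}\{x^Te(\epsilon^0)\}-|x|^2\big]. \tag{A.4}$$
Fix $\psi\in C_c^\infty$, and periodise it with period $2\pi\ell$. Its Fourier coefficients are $\tilde\psi(j/\ell)/(2\pi\ell)$, where the Fourier transform $\tilde\psi$ decreases rapidly. The partial sum over $|j|\le\ell^2$ and its derivative therefore converge, boundedly and pointwise, to $\psi$ and $\psi'$. By Parseval's identity, the squared coefficients sum to $O(1/\ell)$.

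Use the nonconstant terms of this partial sum in (A.4); dropping the constant does not change the variance. This gives $\liminf\mathcal I_n\ge2E\psi'(\epsilon^0)-E\psi(\epsilon^0)^2$. Hence $\liminf\mathcal I_n\ge\mathcal I>0$.

By definition, $E\chi_n'(Y^0)=1$ and $\operatorname{var}\chi_n(Y^0)+|a|^2=1/\mathcal I_n$. If $\mathcal I<\infty$, integration by parts and the Cauchy–Schwarz inequality give $1\le\mathcal I\operatorname{var}\chi_n(Y^0)$. This proves (a).

For (b), consider the components of $e$ and $e'$, and products of two components of $e$. These $O(\ell^4)$ functions are bounded by $\ell$ and have Lipschitz constants at most $2\ell^2$. For $|u|\le h$, their conditional means at $u$ and at $0$ differ by $O(\ell^2h^{\beta_1})$. At least $nh^d/C$ observations are averaged. By Hoeffding's inequality, all the averages are within $C\ell\{\log n/(nh^d)\}^{1/2}$ of their conditional means, with conditional probability $1-O(n^{-4})$.

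Thus $\hat\Gamma-\Gamma$ and $\hat\zeta-\zeta$ have norms $O(n^{-2\eta})$ for some $\eta>0$. Both $\Gamma^{-1}$ and $\hat\Gamma^{-1}$ have operator norm at most $1$, $|\zeta|\le\ell^2$, and $\mathcal I_n$ is bounded away from zero. Part (b) follows. ∎

### A.2. Proof of Theorem 2.1 and the Corollary

We may take $p=p_*$, and here constants may depend on the error law. Since $p-1=\beta/(\beta+d)$, $2-p=d/(\beta+d)$ and $nh^d\asymp h^{-2\beta}$,
$$b_0^\beta=t_0^{p-1}h^\beta,\qquad1/(nb_0^d)\asymp t_0^{p-2}h^{2\beta}. \tag{A.5}$$
Put $\xi_i=\chi_n(Y_i)-m_{\chi_n}(X_i)$. The $l$th derivative of $\chi_n$ is $O(\ell^{l+1})$ for each fixed $l\ge0$. In particular $|\xi_i|\le C\ell$, and
$$\operatorname{var}\{\chi_n(Y)\mid X=u\}=\operatorname{var}\chi_n(Y^0)+O(\ell^3|u|^{\beta_1})\to1/\mathcal I, \tag{A.6}$$
uniformly in $|u|\le Cb_0$. So the $\xi_i$ have the stated properties.

Let $\hat g^\circ$ be (2.3) with $\chi=\chi_n$, before truncation, and put $\phi=\phi_0-\chi_n$. Rearranging (2.3) gives
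$$\hat g^\circ-\sum_iw_ig(X_i)-\sum_iw_i\xi_i=U+\Lambda_0m_\phi+\sum_iv_i(b_0)\{\phi(Y_i)-m_\phi(X_i)\}. \tag{A.7}$$
We bound the three terms on the right in turn.

First, $M_0\to0$ because $t_0\to\infty$. Lemma A.2 and (A.5) give $E_XU^2=o(h^{2\beta})$.

Second, $\phi_0'$ is bounded and equals $1$ on $[-t_0,t_0]$, while $E\chi_n'(Y^0)=1$. Hence $|E\phi'(Y^0)|\le CP(|Y^0|>t_0)\le Ct_0^{-p}$. Also $\|\phi\|=O(\ell^{k+3})$. By Lemma A.1(b) and (A.5),
$$|\Lambda_0m_\phi|\le Ch^\beta/t_0+C\ell^{k+3}b_0^{s'}=o(h^\beta).$$

Third, since $p<2$, dominated convergence gives
$$\sup_uE\{\phi_0(Y)^2\mid X=u\}\le C\int\min\{(1+|y|)^2,t_0^2\}\,d\nu=o(t_0^{2-p}).$$
With (A.6), this shows that $\operatorname{var}\{\phi(Y)\mid X=u\}=o(t_0^{2-p})$ for $|u|\le b_0$. By (A.1) and (A.5), the last term of (A.7) has conditional variance $o(h^{2\beta})$.

It remains to replace $a$ by $\hat a$. This adds $(\hat a-a)^TG$ to $\hat g^\circ$, where $G=\sum_i\{w_i-v_i(b_0)\}e(Y_i)$. Apply Lemma A.1(a) with $\alpha=\beta$ to each component of $G$, and bound the variances by (2.2) and (A.1). We obtain
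$$E_X|G|^2\le C\ell^C\{b_0^{2\beta}+(nh^d)^{-1}\}\le C\ell^{C'}h^{2\beta}.$$
On the event in Lemma A.3(b), the added term is at most $n^{-\eta}|G|$, whose second moment is $o(h^{2\beta})$. No independence between $\hat a$ and $G$ is needed.

The first two terms on the right of (2.5) are $O(\log n)$. Truncation to $[-n,n]$ can therefore only decrease $|R_n|$, and it ensures $|R_n|\le2n$. The exceptional event in Lemma A.3(b) then contributes $O(n^{-2})$. This proves the theorem.

For the Corollary, Bernstein's inequality shows that the local moments $(nh)^{-1}\sum K(X_i/h)(X_i/h)^j$, $j\le2$, concentrate at $f(0)\int u^jK$. Hence (2.2) holds, and
$$w_i=(nh)^{-1}K(X_i/h)\{f(0)^{-1}+o_p(1)\}$$
uniformly in $i$. The weights reproduce linear functions. Moreover, in probability,
$$h^{-2}\sum w_iX_i^2\to\kappa_2,\qquad h^{-2}\sum|w_i|X_i^2\to\int u^2|K|,\qquad nh\sum w_i^2\to\kappa/f(0),$$
and these three quantities are bounded on $\mathcal E$.

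If $\mathcal I<\infty$, Lindeberg's condition holds conditionally, because $\max|w_i\xi_i|=O\{\log n/(nh)\}$. If $\mathcal I=\infty$, then $\sum w_i\xi_i=o_p(h^2)$. Part (a) follows by Taylor expansion of $g$.

For (b), the conditional bias $\sum w_ig(X_i)-g(0)$ is at most $L\sum|w_i|X_i^2$ in absolute value, and $g(u)=Lu^2$ attains this bound asymptotically. Square (2.5), after subtracting $g(0)$, and take expectations.

For (c), take $1<c_1<c_2$ and $\theta=(c_1^2-1)/(c_2^2-c_1^2)$, and put
$$K^*(u)=(1+\theta)\,c_1^{-1}K(u/c_1)-\theta\,c_2^{-1}K(u/c_2).$$
Then $\int K^*=1$ and $\int u^2K^*=\kappa_2$, while $\int K^{*2}\to\kappa/c_1$ as $c_2\to\infty$. Choose $c_1>\rho^{-2}$ and then $c_2$ large. ∎

### A.3. Proof of Theorem 2.2

(a) Fix $\psi\in C_c^\infty$. For small $\theta\ge0$, the function $g_\theta(u)=\theta h^2\psi(u/h)$ belongs to $\mathcal T(2,L)$. Let $T$ be the estimator multiplied by the indicator that both $\mathcal E$ and the event in its own expansion occur. That expansion gives
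$$E_\theta T=\theta h^2\int K\psi+o(h^2),\qquad E_\theta T^2=\frac{V\kappa}{nhf(0)}+O(\theta^2h^4)+o(h^4).$$
Let $H$ be the $L^2$ distance between the square roots of the joint densities under $g_\theta$ and $g_0$. Since $\int\{(\sqrt{q_0})'\}^2=\mathcal I/4$,
$$H^2\le\tfrac14n\mathcal I\,Eg_\theta(X)^2=\tfrac14\mathcal I\,\theta^2h^4\,nhf(0)\Big\{\int\psi^2+o(1)\Big\}.$$
By the Cauchy–Schwarz inequality,
$$|E_\theta T-E_0T|\le H\{(E_\theta T^2)^{1/2}+(E_0T^2)^{1/2}\}.$$
Divide by $\theta h^2$, let $n\to\infty$, and then let $\theta\to0$. This gives $(\int K\psi)^2\le\mathcal IV\kappa\int\psi^2$. Letting $\psi\to K$ in $L^2$ yields $V\ge1/\mathcal I$.

(b) We use a diagonal form of the argument of Bahadur and Savage (1956). Put $r_0=\beta/(2\beta+d)$, so that $\gamma<r_0$, and suppose the assertion is false.

For integers $n_1<n_2<\cdots$ with $n_1^{-\gamma}\le L$, put $\varpi_j=2^{-j}/n_j$ and $\delta_j=2^{-j}n_j^{-\gamma}$. For $1\le m\le\infty$, let $Y$ be independent of $X$, with law
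$$F_m=\Big(1-\sum_{j<m}\varpi_j\Big)N(0,1)+\sum_{j<m}\varpi_j\,N(n_j^{1/p},1).$$
Each $F_m$ has a finite $p$th moment, and its mean is $\mu_m=\sum_{j<m}\delta_j\le L$.

For finite $m$, the law $F_m$ involves only $n_1,\dots,n_{m-1}$. By supposition, $\tilde g-\mu_m=O_p(n^{-r_0})$ under $F_m$. We can therefore choose $n_m$ so large that $n_m^{r_0}\delta_m\ge m$ and, at sample size $n_m$,
$$P_{F_m}(|\tilde g-\mu_m|>\delta_m/2)\le1/m.$$
Samples of size $n_m$ from $F_m$ and $F_\infty$ are within total variation distance $n_m\sum_{j\ge m}\varpi_j\le2^{1-m}$. Also $\mu_\infty-\mu_m\ge\delta_m$. Under $F_\infty$, therefore, $n_m^{r_0}|\tilde g-\mu_\infty|\ge m/2$ with probability tending to one. This contradicts the supposition. ∎

### A.4. Proof of Theorem 2.3 and the Proposition

*Upper bound.* Write $\alpha=s_*$. The inequality $\alpha(1-2\gamma)\le d\gamma$ is equivalent to $p\ge(2\alpha+d)/(\alpha+d)$, so Lemma A.2 applies. Since $\alpha\le\beta$, we have $t_0\ge1$ and $r\le\beta/(2\beta+d)$. From (2.7),
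$$t_0^p=nh^{2\alpha+d},\qquad t_0^{1-p}h^\alpha=h^\beta,\qquad t_0^{2-p}/(nh^d)=h^{2\beta}. \tag{A.8}$$
Before truncation,
$$\hat g-g(0)=\Big\{\sum_iw_ig(X_i)-g(0)\Big\}+\sum_iw_i\{\phi_0(Y_i)-m_{\phi_0}(X_i)\}+U.$$
The first term is $O(h^\beta)$, since the weights reproduce polynomials. The second has conditional variance at most $Ct_0^{2-p}/(nh^d)$, because $\phi_0(y)^2\le(2t_0)^{2-p}|y|^p$. By Lemma A.2 and (A.8), the total mean squared error is $O(h^{2\beta})=O(n^{-2r})$, uniformly over $\mathcal P$.

*Lower bound.* It suffices to find two models in $\mathcal P$ whose values of $g(0)$ differ by a fixed multiple of $n^{-r}$, and whose joint laws are within total variation distance $1/2$. Let $\Psi$ be smooth, with $0\le\Psi\le1$, equal to $1$ for $|u|\le1/2$ and to $0$ for $|u|\ge1$. Let $c\le1$ be a small constant, and take $h$ and $t=t_0$ as in part (a). Since $\Psi$ is constant near $0$, the function $ch^\beta\Psi(u/h)$ belongs to $\mathcal T(\beta,L)$.

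*Case $s_*=\beta$.* Use independent $N(0,1)$ errors, with $g=0$ and $g(u)=ch^\beta\Psi(u/h)$. The Kullback–Leibler divergence is at most $Cc^2nh^{2\beta+d}=Cc^2$. Apply Pinsker's inequality.

*Case $s_*=d\gamma/(1-2\gamma)$.* Here $r=\gamma$. Let $Y$ be independent of $X$, with law
$$N(0,1)\qquad\text{or}\qquad(1-c/n)\,N(0,1)+(c/n)\,N(n^{1/p},1). \tag{A.9}$$
The $p$th moments are bounded, the means differ by $cn^{-\gamma}$, and the joint laws are within distance $c$. This is the usual construction for a single mean; compare Devroye, Lerasle, Lugosi and Oliveira (2016).

*Case $s_*=s$.* Let $\varphi$ be the standard Normal density and $\varpi=t^{-p}/4$. For $0\le\theta\le1$, put
$$p_\theta(y)=(1-2\varpi)\varphi(y)+\varpi(1+c\theta h^s)\varphi(y-t)+\varpi(1-c\theta h^s)\varphi(y+t).$$
By (A.8), this density has mean $\theta\delta$, where $\delta=ch^\beta/2$. Given $X=u$, let $Y$ have density $p_0$ in the first model and $p_{\Psi(u/h)}$ in the second. The regression functions are $0$ and $\delta\Psi(u/h)$.

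To check (A$_3$), note that the error densities have the form $G_\theta(y)=p_\theta(y+\theta\delta)$. Put
$$\bar\varphi(y)=\sup_{|x|\le1}\{\varphi(y+x)+|\varphi'(y+x)|\},\qquad W(y)=\bar\varphi(y)+\varpi\bar\varphi(y-t)+\varpi\bar\varphi(y+t).$$
Since $\delta\le h^s/2$, we have $G_\theta\le2W$ and $|\partial G_\theta/\partial\theta|\le2h^sW$. Therefore
$$|G_{\Psi(u/h)}-G_1|\le2h^sW\,1(|u|>h/2)\le2^{s+1}|u|^sW.$$
Take $\nu(dy)=2^{s+1}W(y)\,dy$. Then $q(y\mid\cdot)\in\mathcal T(s,1)$ in both models, and $\int(1+|y|)^pd\nu\le C(1+\varpi t^p)\le M$ for large $M$.

Finally, $p_0(y)\ge\varpi\{\varphi(y-t)+\varphi(y+t)\}$, so $\int(p_\theta-p_0)^2/p_0\le2\varpi c^2h^{2s}$. The models differ only for $|u|\le h$. By (A.8), the Kullback–Leibler divergence between the joint laws is at most $Cc^2nh^{d+2s}t^{-p}=Cc^2$. Since $\delta=cn^{-r}/2$, the theorem follows. ∎

*Proof of the Proposition.* Let $\delta$ be the maximal root mean squared error. With probability tending to one, $\sum w_i=1$, $\sum|w_i|\le C$ and $|\sum w_iX_i^2|\ge|\kappa_2|b^2/2$.

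Take $\epsilon\equiv0$. Constant functions $g$ show that $|\phi(\theta)-\theta|\le2\delta$ for $|\theta|\le L$. The function $g(u)=Lu^2$ then shows that $\delta\ge b^2/C$.

The estimator uses only responses with $|X_i|\le Cb$, and their expected number is $O(nb)$. Using (A.9) with $nb$ in place of $n$ gives $\delta\ge(nb)^{-\gamma}/C$. The larger of $b^2$ and $(nb)^{-\gamma}$ is at least $n^{-2\gamma/(2+\gamma)}$. ∎

### A.5. Proof of Theorem 2.4

Put $\alpha=s_*$ and $D_l=\sum_i\Delta_{il}g(X_i)$. By telescoping, $\sum_lD_l=g(0)+O(n^{-\beta/(2\beta+d)})$. For $l\ge1$, $|D_l|\le B_l\le C2^{-l\beta}$.

Fix $l$ and write $b=2^{-l}$. The function $\phi(y)=y\{1-\omega(y/t)\}$ satisfies $\|\phi\|\le Ct^{1-p}$. By Lemma A.1(a) for $l\ge1$, and directly for $l=0$,
$$|E_X\hat D_l(t)-D_l|\le B(t):=Cb^\alpha t^{1-p}.$$

Let $W_i=\Delta_{il}^2\min(Y_i^2,4t^2)$, $V=\sum E_XW_i$ and $\Theta=2t\max_i|\Delta_{il}|$. The summands of $\hat D_l(t)$ have squares at most $W_i\le\Theta^2$. By Bernstein's inequality, outside conditional probability $4n^{-5}$,
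$$|\hat D_l(t)-E_X\hat D_l(t)|\le(2V\tau)^{1/2}+\tfrac23\Theta\tau,\qquad\Big|\sum W_i-V\Big|\le\tfrac12V+2\Theta^2\tau.$$
These inequalities hold for all $l$ and $t$ together with probability $1-O(n^{-4})$.

Put $m=n/\log n$. Since $V\le Ct^{2-p}/(nb^d)$ and $\Theta\le Ct/(nb^d)$, the two inequalities imply
$$|\hat D_l(t)-E_X\hat D_l(t)|\le\hat\sigma_l(t)\le C\Big\{\Big(\frac{t^{2-p}}{mb^d}\Big)^{1/2}+\frac{t}{mb^d}\Big\}. \tag{A.10}$$

The function $B$ decreases and $\hat\sigma_l$ increases, so $\hat A_l(t)\le2B(t)$. The definitions of $\hat A_l$ and $\hat t_l$ give
$$|\hat D_l(\hat t_l)-\hat D_l(t)|\le\begin{cases}\hat A_l(\hat t_l)+2\hat\sigma_l(t)\le\hat A_l(t)+4\hat\sigma_l(t)&\text{if }\hat t_l\le t,\\ \hat A_l(t)+2\hat\sigma_l(\hat t_l)\le2\hat A_l(t)+2\hat\sigma_l(t)&\text{if }\hat t_l>t.\end{cases}$$
Hence, for every $t$ in the grid,
$$|\hat D_l(\hat t_l)-D_l|\le5\{B(t)+\hat\sigma_l(t)\}. \tag{A.11}$$
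For $l\ge1$, truncation to $[-B_l,B_l]$ preserves this bound and also makes the error at most $2B_l$.

Let $h=m^{-r/\beta}$, so that (A.8) holds with $m$ in place of $n$. If $b\ge h$, then $(mb^{2\alpha+d})^{1/p}$ lies in $[1,n]$. Take $t$ to be the largest grid point not exceeding it. By (A.10), the right side of (A.11) is at most
$$Cb^\alpha t^{1-p}\le Cm^{-\gamma}b^{\alpha-\gamma(2\alpha+d)}\le Cm^{-\gamma}h^{\alpha-\gamma(2\alpha+d)}=Ch^\beta,$$
because the exponent of $b$ is not positive. There are $O(\log n)$ such scales. The scales with $b<h$ contribute at most $\sum2B_l\le Ch^\beta$.

Thus $|\check g-g(0)|\le Ch^\beta\log n$ with probability $1-O(n^{-4})$. Always $|\check g-g(0)|\le2L$, and $h^\beta=(n/\log n)^{-r}$. The theorem follows. ∎
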